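# Readout of Normalized Linear Functionals from Dephased Copies

Claude

*Autonomous unpublished manuscript*

## Abstract

When a positive, nearly uniform solution is encoded in the amplitudes of $n$ qubits, a bounded normalized linear functional of it can be read from a number of copies independent of $n$. If the copies are completely dephased, the same task can require exponentially many. We determine the cost between these extremes. Each qubit of each copy suffers an independent phase flip with a fixed, known probability $p\in(0,1/2)$, and the subsequent measurement is ideal. On a fixed neighborhood of the uniform state, at any fixed and sufficiently small error, the optimal number of copies for the hardest bounded functional is
$$\exp\Theta\big(n^{1/5}\log^{2/5}n\big).$$
We also find the dependence on the error, up to constants in the exponent. One single-copy measurement, independent of the functional, attains the rate when classical computation is free. The lower bound covers all collective measurements. If the solution may change from copy to copy, the cost rises to $\exp\Theta(n^{1/3})$, the rate of noisy population recovery.

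## 1 Introduction

A quantum solver typically returns a positive field $q$ as the state with amplitudes $x_q=q/\|q\|_2$. A regional mass or an expected payoff is then a ratio
$$F_\phi(q)=\frac{\int\phi q\,d\nu}{\int q\,d\nu},\qquad |\phi|\le1 .$$
Vence-Nogueira [1] determined the local copy complexity of this ratio and showed that coherence matters. Consider a grid of $D=2^n$ points, a solution near the uniform one, and the mass of half of the grid. At fixed accuracy, two coherent measurements need $O(1)$ copies, whereas basis samples need $\Omega(\sqrt D)$ [1, Proposition 3].

Basis samples are exactly what remains of a completely dephased copy. The separation therefore gives the two ends of a natural family of interfaces, and it raises the question of how many copies are needed when only part of the coherence is lost.

### 1.1 What does the readout stage receive?

Before a copy is delivered, each of its qubits independently suffers a phase flip with known probability $p$. The locations of the flips are not revealed. The readout stage may then apply any ideal joint measurement and any classical computation. Only copies are counted.

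The measurements of [1] rely on interference with the uniform state, and they do not survive this noise. A dephased uniform state has fidelity $(1-p)^n$ with the original. Inverting the channel exactly removes the bias, but produces a variance exponential in $n$.

### 1.2 Where the exponent comes from

In the Hadamard basis, phase flips become bit flips. Separating the constant Fourier mode from all others through this noise costs $\exp\Theta(n^{1/3})$ samples [2, 3]. A blunter filter is cheaper. At fixed accuracy, separating the constant mode from modes of degree above $k$ costs only $\exp O((n/k^2)^{1/3})$.

The blunt filter makes the state interfere with a smoothed version of itself. This reference is unknown, but it has only about $n^k$ degrees of freedom. Positivity lets us learn it from the same measurement and divide it out. Balancing $(n/k^2)^{1/3}$ against $k\log n$ gives $n^{1/5}\log^{2/5}n$. Our lower bound shows that no protocol avoids this balance.

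### 1.3 What the theorems establish

Let $\ell=\log(1/\varepsilon)$, where the error $\varepsilon$ is below a universal constant. Fix $p\in(0,1/2)$, and take the neighborhood and half-grid target of [1, Proposition 3]. Theorem 1 shows that the optimal copy budget satisfies
$$\log K_p^*=\Theta_p\Big(\ell+n^{1/5}\ell^{4/5}\log^{2/5}(e+n/\ell)\Big).$$
At fixed accuracy the cost is thus superpolynomial in the number of qubits, yet smaller than every positive power of the grid size.

Proposition 1 gives the upper bound for every bounded target, and for every positive input whose overlap with the uniform state has a known lower bound. Proposition 2 gives the lower bound, using only solutions with values in $[0.9,1.1]$. Theorem 2 shows that the exponent becomes $1/3$ when the copies may come from different solutions. Appendix A contains the proofs.

### 1.4 Relation to earlier work

The readout model is that of [1], as is the device of exchanging two halves of the grid in the lower bound. Exact channel inversion underlies probabilistic error cancellation [6], and general error mitigation has exponential worst-case cost [7].

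The closest quantitative results concern noisy population recovery. De, O'Donnell and Servedio [2], and independently Polyanskiy, Suresh and Wu [3], showed that estimating the probability of one $n$-bit string under constant bit-flip noise takes $\exp\Theta(n^{1/3}\ell^{2/3})$ samples when $\ell=O(n)$. Flammia and O'Donnell [4] connected population recovery to Pauli channel estimation. O'Donnell and Sharma [5] obtained the exponent $1/3$ for that task under preparation and measurement errors. Applied here, the estimators of [2, 3] recover the squared overlap with the uniform state with exponent $1/3$. Their lower bounds do not apply, because a fixed pure state can also be measured in other bases. We know of no earlier bound below the exponent $1/3$ for the present problem.

Several of our tools are classical. Lemma 1 combines the short-arc method of [2, 3] with Carleman's formula [8]. Recovering the smoothed reference is a statistical form of symmetric matrix scaling [9], which we solve with a minimum-distance estimator in the style of Yatracos [10]. Lemma 3 is the dual form of an argument of Buhrman, Cleve, de Wolf and Zalka [11], based on [12]. Matrix inequalities have been used before to control quantum side information [13], and our Lemma 5 uses those of [14, 15].

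The new ingredients are the use of a learned reference, with the dimension-free stability bounds of Lemma 2, and a family of positive random fields whose identical dephased copies are indistinguishable from independently drawn ones.

## 2 The experiment and its smoothed density

Let $\nu$ be the uniform probability measure on $\{0,1\}^n$. Integrals and norms of functions refer to $\nu$, and we identify the register with $L^2(\nu)$. For $q>0$, write
$$x=x_q=q/\|q\|_2,\qquad v=\mathbf 1=|+\rangle^{\otimes n},\qquad \kappa=\langle v,x\rangle .$$
A function also denotes the corresponding diagonal operator. For $S\subseteq[n]$, let $\psi_S(z)=(-1)^{\sum_{i\in S}z_i}$. Multiplication by $\psi_S$ is the Pauli operator $Z_S$.

Let $\nu_p$ be the law of a random subset of $[n]$ that contains each element independently with probability $p$. Each delivered copy is $\mathcal E_p(|x\rangle\langle x|)$, where
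$$\mathcal E_p(A)=\sum_S\nu_p(S)Z_SAZ_S .$$
This map is self-adjoint, and for diagonal $f,g$ it satisfies
$$\mathcal E_p(fAg)=f\,\mathcal E_p(A)\,g. \tag{1}$$
We assume $0<p<1/2$ and measure the total noise by
$$m=\frac{np(1-p)}{(1-2p)^2}.$$

Define $R_\zeta\psi_S=\zeta^{|S|}\psi_S$. For $0<t\le1$, the smoothing operator $R=R_{1-t}$ has a strictly positive kernel and satisfies $|v\rangle\langle v|\preceq R\preceq I$.

**Lemma 1 (Smoothing through the noise).** *Let $0<t\le1$ and $0<\eta<1$. There are a positive number*
$$B\le\exp\Big(5\big(mt^2\log^2(1/\eta)\big)^{1/3}\Big)$$
*and a random unitary $W$, equal to a phase times a product of identical single-qubit $X$ rotations, such that $\|B\,\mathbb E\,\mathcal E_p(W)-R_{1-t}\|\le\eta$.*

The lemma defines our measurement. Draw $W$ and apply it controlled on an ancilla in $|+\rangle$. Measure the ancilla in the $X$ basis to obtain $s=\pm1$, and measure the register in the computational basis to obtain $z$. On a state $\rho$, and for real $f$, we have $\mathbb E[sf(z)\mid W]=\operatorname{Re}\operatorname{tr}(fW\rho)$. By (1),
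$$\Big|B\,\mathbb E[sf(z)]-\int fy\Big|\le\eta\|f\|_\infty,\qquad\text{where } y=xu,\quad u=Rx. \tag{2}$$

We therefore have access to averages against $y$, whereas the target requires averages against $x=y/u$. The next lemma shows that $y$ determines $u$ stably, and that an approximation of $u$ suffices for the division.

**Lemma 2 (Two consequences of positivity).** *Let $x,x'$ be nonnegative unit vectors. Put $u=Rx$, $u'=Rx'$, $y=xu$ and $y'=x'u'$. Then*
$$\|u-u'\|_2^2\le2\int(y-y')\,\frac{u-u'}{u+u'}, \tag{3}$$
*and, for every $\tau>0$,*
$$\Big\|x-\frac{y}{u'+\tau}\Big\|_1\le\sqrt\tau+\frac{\|u-u'\|_2}{\tau}. \tag{4}$$

Neither bound involves the dimension or a lower bound on $x$. The test function in (3) is bounded by one and depends only on the two smoothed fields.

## 3 Sharp copy complexity under dephasing

The neighborhood of [1] around the uniform solution, and the half-grid target, are
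$$\mathcal N_0=\{q>0:\|x_q-v\|_2\le1/4\},\qquad \phi_*(z)=\mathbf 1[z_1=0].$$
Let $K_p^*(\varepsilon;\phi)$ be the least number of dephased copies from which some protocol estimates $F_\phi(q)$ within $\varepsilon$, with probability at least $2/3$, for every $q\in\mathcal N_0$.

**Theorem 1 (Copy complexity under dephasing).** *There is a universal $\varepsilon_0>0$ such that, for every fixed $p\in(0,1/2)$, all $n\ge1$ and all $0<\varepsilon\le\varepsilon_0$,*
$$\log K_p^*(\varepsilon;\phi_*)=\Theta_p\Big(\ell+n^{1/5}\ell^{4/5}\log^{2/5}(e+n/\ell)\Big),\qquad \ell=\log\frac1\varepsilon .$$
*The constants depend only on $p$. The upper bound holds for every real $\phi$ with $|\phi|\le1$.*

### 3.1 One fixed measurement that attains the rate

We apply the measurement of Section 2 to every copy. The first half of the outcomes yields an estimate $u'$ of $u$. The second half yields
$$\widehat F_\phi=\frac{\sum_i s_i\,\phi(z_i)/(u'(z_i)+\tau)}{\sum_i s_i/(u'(z_i)+\tau)}, \tag{5}$$
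with an arbitrary value if the denominator vanishes. This is self-normalized importance sampling with learned, signed weights.

**Proposition 1 (Achievability).** *Let $0<\kappa_*,\varepsilon\le1$, $0<\beta\le1/3$ and $\ell_*=\log(48/(\kappa_*\varepsilon))$. There is a single-copy measurement, depending only on $n,p,\kappa_*,\varepsilon$, with the following property. For every positive input with $\kappa\ge\kappa_*$ and any $M$ fixed real targets bounded by one, its outcomes on at most*
$$\exp\Big(C\big[\ell_*+m^{1/5}\ell_*^{4/5}\log^{2/5}(e+n/\ell_*)\big]\Big)\log\frac M\beta$$
*copies give all $M$ values within $\varepsilon$, except with probability $\beta$. The constant $C$ is universal.*

### 3.2 Why collective measurements do no better

We construct two random fields with different spatial means, whose averaged states almost agree after dephasing. One field is placed on each half of the grid, and the alternative exchanges them.

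Agreement of single-copy averages is not enough, since all copies share one realization of the field. We therefore build the fields from Gaussian Fourier coefficients of degree at least $k$, each of very small variance. At fixed $p$ and accuracy, dephasing then hides the correlation between copies until their number reaches $n^{\Omega(k)}$. This matches the cost of learning the reference in the upper bound.

**Proposition 2 (Converse).** *There are universal $c,r_0,\varepsilon_0>0$ such that, if $0<p\le1/4$, $0<\varepsilon\le\varepsilon_0$ and $m\ge r_0\ell$, then*
$$\log K_p^*(\varepsilon;\phi_*)\ge c\,m^{1/5}\ell^{4/5}\log^{2/5}(m/\ell)-\log n .$$
*The bound already holds under the promise $0.9\le q\le1.1$.*

### 3.3 Small error rates and other noise

The two propositions also cover vanishing noise. For fixed $\varepsilon\le\varepsilon_0$ and $p=n^{-a}$ with fixed $0<a<1$, they give $\log K_p^*(\varepsilon;\phi_*)=\Theta(n^{(1-a)/5}\log^{2/5}n)$ as $n\to\infty$.

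The upper bound does not extend to bit flips. The inputs $q_\pm=1\pm\psi_{[n]}/5$ lie in $\mathcal N_0$ and have targets $\pm1/5$ for $\phi=\psi_{[n]}$. Every bit flip exchanges them. After independent bit flips at rate $p$, their trace distance is at most $(1-2p)^n$, so any error below $1/5$ requires $\Omega((1-2p)^{-n})$ copies.

## 4 What happens if the copies are not identical?

Learning a reference presupposes that it stays the same. Suppose instead that the $i$th copy is $\mathcal E_p(|x_{q_i}\rangle\langle x_{q_i}|)$, for arbitrary $q_1,\dots,q_N\in\mathcal N_0$. Call an output correct if it lies within $\varepsilon$ of the interval $[\min_iF_\phi(q_i),\max_iF_\phi(q_i)]$. Let $K_p^{\rm drift}(\varepsilon;\phi)$ be the least $N\ge1$ for which some protocol is correct with probability at least $2/3$ on every such sequence.

**Theorem 2 (A drifting source).** *There is a universal $\varepsilon_0>0$ such that, for every fixed $p\in(0,1/2)$, all $n\ge1$ and all $0<\varepsilon\le\varepsilon_0$,*
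$$\log K_p^{\rm drift}(\varepsilon;\phi_*)=\Theta_p\big(\ell+n^{1/3}\ell^{2/3}\big).$$
*The upper bound holds for every real $\phi$ with $|\phi|\le1$.*

This theorem also limits any correction of the estimator of [1] at the level of expectation values. Suppose that two fixed single-copy statistics have means within $\varepsilon/16$ of $\kappa^2F_{\phi_*}$ and $\kappa^2$ throughout $\mathcal N_0$, with second moments at most $V\ge1$. Choose one of them at random for each copy. By Chebyshev's inequality and the calculation in Appendix A.6, the ratio of their sums solves the drifting problem with $O(V/\varepsilon^2)$ copies. At fixed $\varepsilon\le\varepsilon_0$ it follows that $V\ge\exp\Omega_p(n^{1/3})$.

## 5 Discussion and conclusions

For the half-grid example at fixed small accuracy, there are three regimes.

| Phase-flip probability | Copies |
|---|---|
| $p=0$ | $\Theta(1)$, by [1] |
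| fixed $0<p<1/2$ | $\exp\Theta(n^{1/5}\log^{2/5}n)$, by Theorem 1 |
| $p=1/2$ | $\Omega(2^{n/2})$, by [1] |

Any constant dephasing destroys dimension-free readout, although the noiseless susceptibility of this example is only $1/4$. An exponential advantage over basis sampling nevertheless survives at every fixed $p<1/2$.

Two questions remain open. Our estimate of $u$ is defined by a search, and we do not claim that it can be computed in time polynomial in the number of copies. Also, Lemma 2 uses positivity, and we do not know the optimal exponent for signed or complex amplitudes.

## Appendix A. Proofs of the main results

### A.1 Proof of Lemma 1: Smoothing through the noise

Put $\lambda=1-2p$, $a=\log(1/\eta)$, and
$$O_\theta=\Big[e^{\mathrm i\theta/2}\Big(\cos\tfrac\theta2\,I-\tfrac{\mathrm i}{\lambda}\sin\tfrac\theta2\,X\Big)\Big]^{\otimes n},\qquad|\theta|\le\pi .$$
Dephasing fixes $I$ and multiplies $X$ by $\lambda$, so $\mathcal E_p(O_\theta)=R_{e^{\mathrm i\theta}}$. The operator $O_\theta$ is a scalar multiple of a product of identical $X$ rotations, and
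$$\|O_\theta\|=\big(1+(\lambda^{-2}-1)\sin^2\tfrac\theta2\big)^{n/2}\le e^{m\theta^2/2}.$$

Let $P$ be the harmonic measure of the unit disk at the point $1-t$. Let $G$ be a bounded analytic function on the disk with $G(1-t)=1$. The Poisson formula, applied to each function $\zeta^jG(\zeta)$, gives
$$R_{1-t}=\int G(e^{\mathrm i\theta})\,\mathcal E_p(O_\theta)\,dP(\theta). \tag{6}$$

Set $\omega=(at/m)^{1/3}$ and $\mathcal I=\{|\theta|\le\omega\}$. If $\omega\ge\pi$, take $G=1$. Otherwise
$$P(\mathcal I)=\frac2\pi\arctan h,\qquad h=\frac{2-t}{t}\tan\frac\omega2\ge\frac{\omega}{2t}.$$
Considering $h\le1$ and $h\ge1$ separately gives
$$\frac{1-P(\mathcal I)}{P(\mathcal I)}=\frac{\arctan(1/h)}{\arctan h}\le\frac2h\le\frac{4t}\omega .$$
In this case take the outer function $G$ whose boundary modulus is $\eta$ off $\mathcal I$ and $\exp\big(a(1-P(\mathcal I))/P(\mathcal I)\big)$ on $\mathcal I$. Then $\log|G(1-t)|=\int\log|G|\,dP=0$, and we choose its phase so that $G(1-t)=1$.

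Each $R_{e^{\mathrm i\theta}}$ is unitary, so in both cases restricting (6) to $\mathcal I$ changes it by at most $\eta$ in norm. Define
$$B=\int_{\mathcal I}\|G(e^{\mathrm i\theta})O_\theta\|\,dP\le\exp\Big(\frac{4at}\omega+\frac{m\omega^2}2\Big)=\exp\Big(\tfrac92(mt^2a^2)^{1/3}\Big).$$
Draw $\theta\in\mathcal I$ with density $\|GO_\theta\|/B$ relative to $P$, and let $W=GO_\theta/\|GO_\theta\|$. ∎

### A.2 Proof of Lemma 2: Two consequences of positivity

Multiply the identity
$$2(y-y')=(x-x')(u+u')+(x+x')(u-u')$$
by $(u-u')/(u+u')$ and integrate. This gives
$$2\int(y-y')\frac{u-u'}{u+u'}=\langle x-x',R(x-x')\rangle+\int(x+x')\frac{(u-u')^2}{u+u'} .$$
The last term is nonnegative. Since $R\succeq R^2$, the first is at least $\|u-u'\|_2^2$. This proves (3).

For (4), write
$$x-\frac y{u'+\tau}=h+\frac{xu(u'-u)}{(u+\tau)(u'+\tau)},\qquad h=\frac{\tau x}{u+\tau}.$$
The second term has $L^1$ norm at most $\tau^{-1}\int x|u-u'|\le\|u-u'\|_2/\tau$. Since $0\le h\le x$, we have $Rh\le u$. Hence
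$$\Big(\int h\Big)^2\le\langle h,Rh\rangle\le\int hu\le\tau\int x\le\tau .\qquad∎$$

### A.3 Proof of Proposition 1: Achievability

**Parameters.** Set
$$\eta=(\kappa_*\varepsilon/48)^6,\qquad a=\log(1/\eta)=6\ell_*,\qquad A=\log(e+n/a),$$
$$t=\min\{1,(aA^3/m)^{1/5}\},\qquad L=a+m^{1/5}a^{4/5}A^{2/5}.$$
Lemma 1 gives $\log B\le5L$.

**A finite family of tests.** Let $\mathcal U=\{Rx:x\ge0,\ \|x\|_2=1\}$. Put $k=\lceil a/t\rceil$ if $t<1$, and $k=0$ if $t=1$. Every element of $\mathcal U$ is within $\eta$ of the unit ball of the real span of $\{\psi_S:|S|\le k\}$. Let $\Delta$ be the dimension of this span. If $t=1$, then $\Delta=1$. Otherwise
$$\log\Delta\le k\log(e+en/k)\le4aA/t\le4L .$$

The unit ball is covered by $(3/\eta)^\Delta$ balls of radius $\eta$. Thus $\mathcal U$ has a $4\eta$-net $\mathcal U_0\subseteq\mathcal U$ in $L^2$ with at most that many points. Define
$$\mathcal F=\Big\{\frac{g-g'}{g+g'}:g,g'\in\mathcal U_0\Big\}.$$
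These functions are bounded by one.

Use two batches, each of size
$$N=\Big\lceil2B^2\eta^{-2}\log\frac{2(|\mathcal F|+M+1)}\beta\Big\rceil\le e^{O(L)}\log\frac M\beta .$$
For a batch, put $\widehat y(f)=\frac BN\sum_is_if(z_i)$. By (2) and Hoeffding's inequality, any fixed $f$ with $|f|\le1$ satisfies
$$\Big|\widehat y(f)-\int fy\Big|\le2\eta \tag{7}$$
except with probability $\beta/(|\mathcal F|+M+1)$.

**Learning the reference.** Using the first batch, choose a nonnegative unit vector $x'$ that minimizes
$$\max_{f\in\mathcal F}\Big|\widehat y(f)-\int f\,x'Rx'\Big| .$$
Put $u'=Rx'$ and $y'=x'u'$. Assume that (7) holds for all $f\in\mathcal F$. Since $x$ is a candidate, $|\int f(y-y')|\le4\eta$ for all $f\in\mathcal F$.

Choose $g,g'\in\mathcal U_0$ within $4\eta$ of $u,u'$. Set $f=(u-u')/(u+u')$ and $\tilde f=(g-g')/(g+g')$. Since $g(1-\tilde f)=g'(1+\tilde f)$,
$$(u+u')(f-\tilde f)=(u-g)(1-\tilde f)-(u'-g')(1+\tilde f).$$
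The right side has $L^2$ norm at most $16\eta$. Also $|y-y'|\le(x+x')(u+u')$. By Cauchy–Schwarz,
$$\int(y-y')f\le4\eta+16\eta\,\|x+x'\|_2\le36\eta .$$
Inequality (3) now gives $\|u-u'\|_2\le9\sqrt\eta$.

**Dividing by the reference.** Take $\tau=\eta^{1/3}$. By (4), $\|x-y/(u'+\tau)\|_1\le10\eta^{1/6}$.

The second batch is independent of $u'$. Apply (7) to the $M+1$ functions $\tau\phi/(u'+\tau)$, where $\phi$ is one of the targets or the constant $1$. Except with total probability $\beta$, each of them satisfies
$$\Big|\widehat y\Big(\frac{\phi}{u'+\tau}\Big)-\int\phi x\Big|\le\frac{2\eta}\tau+10\eta^{1/6}\le\frac{\kappa_*\varepsilon}4=:\delta .$$
Since $\int\phi x=\kappa F_\phi(q)$ and $|F_\phi(q)|\le1$, the ratio (5) has error at most $2\delta/(\kappa-\delta)\le\varepsilon$. ∎

### A.4 Proof of Proposition 2: Converse

In this subsection the register consists of the qubit read by $\phi_*$ and $n$ further qubits. This relabeling changes $m$ by at most a factor of two, and so affects only the constants. We take $\varepsilon$ below a sufficiently small universal constant. Since $p\le1/4$, we have $m\le n$. Set
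$$\Lambda=\frac{p^2}{1-p}+\frac{(1-p)^2}p=1+\frac nm\le\frac{2n}m .$$

#### A.4.1 Two random positive fields

**Lemma 3 (Extrapolation weights).** *There is a universal $C_0$ such that, for positive integers $k,d,J$ with $k,d\le J/2$, there are reals $c_k,\dots,c_J$ satisfying $\sum_jc_jP(j)=P(0)$ for every polynomial $P$ of degree at most $d$, and*
$$\log\sum_j|c_j|\le C_0(1+d^2/J)+3d\sqrt{k/J}. \tag{8}$$

*Proof.* We use the Coppersmith–Rivlin theorem [12]. A real polynomial of degree at most $d\le M$ that is bounded by one at $0,1,\dots,M$ is bounded by $\exp(C(1+d^2/M))$ on $[0,M]$, for a universal $C$.

Suppose that $|P|\le1$ at the integers of $[k,J]$. The theorem gives $|P|\le\exp(C_0(1+d^2/J))$ on that interval. The affine map from $[k,J]$ to $[-1,1]$ sends $0$ to a point of modulus at most $1+4k/J$. By Chebyshev's extremal inequality, $|P(0)|$ exceeds the bound on the interval by a factor of at most $T_d(1+4k/J)\le\exp(3d\sqrt{k/J})$.

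This bounds the norm of the functional $(P(k),\dots,P(J))\mapsto P(0)$ with respect to the maximum norm. A norm-preserving extension to all vectors gives the $c_j$. ∎

Call a triple of positive integers $(k,d,J)$ *admissible* if $k,d\le J/2$, if $J^2\le md/10$, and if the right side of (8) is at most $\ell/2$. Fix such a triple. Then $J\le m/20\le n$, $\sum_j|c_j|\le\varepsilon^{-1/2}$ and $\sum_jc_j=1$.

Let $U_j$ be the uniform distribution on the $j$-element subsets of $[n]$. Define nonnegative measures
$$w_0=\sqrt\varepsilon\sum_j\max(c_j,0)\,U_j,\qquad w_1=\sqrt\varepsilon\sum_j\max(-c_j,0)\,U_j .$$
Their total masses $V_0,V_1$ satisfy $V_0+V_1\le1$ and $V_0-V_1=\sqrt\varepsilon$. Since $\binom nj\ge(n/j)^j$, for $b=0,1$ and all $S$ we have
$$w_b(S)\Lambda^{|S|}\le\max_{k\le j\le J}(j\Lambda/n)^j\le(2J/m)^k=:\vartheta . \tag{9}$$

Let $\xi=(\xi_{b,S})$ be independent standard Gaussians, and let $\gamma=1/25$. Define
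$$g_b=\sum_S\sqrt{w_b(S)}\,\xi_{b,S}\,\psi_S,\qquad \mu_b=\big(1-\gamma^2+\gamma^2e^{-V_b}\big)^{1/2},$$
$$f_b=\mu_b+\gamma\big(\cos g_b+\sin g_b-e^{-V_b/2}\big).$$
Under *prior 0*, set $q(b,z)=f_b(z)$. Under *prior 1*, set $q(b,z)=f_{1-b}(z)$.

Every realization satisfies $|q-1|\le\gamma^2+\gamma(1+\sqrt2)<0.1$. Hence $\|x_q-v\|_2\le0.2$ and $q\in\mathcal N_0$. Write
$$\rho_\xi=\mathcal E_p(|q\rangle\langle q|).$$
The delivered state is $\tilde\rho_\xi=\rho_\xi/\operatorname{tr}\rho_\xi$. Let $\bar\rho_0,\bar\rho_1$ be the means of $\rho_\xi$ under the two priors.

#### A.4.2 Separated targets and close averages

**Lemma 4 (One copy).** *The operators $\bar\rho_0,\bar\rho_1$ are states, and $\|\bar\rho_0-\bar\rho_1\|_1\le e^{-d/2}$. Except with probability $\exp(-c_1\varepsilon/\vartheta)$, the target $F_{\phi_*}(q)$ is below $1/2-\varepsilon$ under prior 0 and above $1/2+\varepsilon$ under prior 1. The constant $c_1>0$ is universal.*

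*Proof.* We have $\mathbb Ef_b(z)=\mu_b$. The identity
$$(\cos\alpha+\sin\alpha)(\cos\alpha'+\sin\alpha')=\cos(\alpha-\alpha')+\sin(\alpha+\alpha')$$
gives
$$\mathbb E f_b(z)f_b(z')=1-\gamma^2+\gamma^2\exp\Big(\sum_Sw_b(S)\psi_S(z)\psi_S(z')-V_b\Big).$$
In particular $\mathbb Ef_b(z)^2=1$, so both averages have unit trace.

Let $*$ denote convolution with respect to symmetric difference. Put $\bar w_b=w_b-V_bU_0$, and let $\pi_b=\exp_*(\bar w_b)$ be the associated compound Poisson distribution. The preceding formula says that
$$\mathbb E|f_b\rangle\langle f_b|=(1-\gamma^2)|v\rangle\langle v|+\gamma^2\sum_S\pi_b(S)|\psi_S\rangle\langle\psi_S| .$$
Dephasing convolves these eigenvalues with $\nu_p$. By independence, $\mathbb E|f_0\rangle\langle f_1|=\mu_0\mu_1|v\rangle\langle v|$, so the blocks that are off-diagonal in the first qubit agree under the two priors. Therefore
$$\|\bar\rho_0-\bar\rho_1\|_1=\gamma^2\|(\pi_0-\pi_1)*\nu_p\|_{\ell^1}\le\|(\bar w_0-\bar w_1)*\nu_p\|_{\ell^1}.$$
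The inequality follows from
$$\pi_0-\pi_1=(\bar w_0-\bar w_1)*\int_0^1\exp_*\big(s\bar w_0+(1-s)\bar w_1\big)\,ds,$$
in which the integral is a probability distribution.

Now $\bar w_0-\bar w_1=\sqrt\varepsilon\,(\sum_jc_jU_j-U_0)$. Translating $\nu_p$ by $S$ gives the density $\prod_{i\in S}(1+h_i)$ relative to $\nu_p$. Here $1+h_i$ equals $(1-p)/p$ on sets containing $i$, and $p/(1-p)$ on other sets. Under $\nu_p$ the $h_i$ are independent and centered, with variance $\Lambda-1=n/m$. Averaging over $S$ shows that $U_j*\nu_p$ has density
$$\sum_{A\subseteq[n]}P_{|A|}(j)\prod_{i\in A}h_i,\qquad P_a(j)=\binom ja\Big/\binom na .$$

The polynomial $P_a$ has degree $a$. In the density of $(\bar w_0-\bar w_1)*\nu_p$, the terms with $|A|\le d$ therefore cancel by Lemma 3. Each remaining coefficient has modulus at most $(J/n)^{|A|}$. Cauchy–Schwarz and orthogonality give
$$\|(\bar w_0-\bar w_1)*\nu_p\|_{\ell^1}^2\le\sum_{a>d}\binom na\Big(\frac nm\Big)^a\Big(\frac Jn\Big)^{2a}\le\sum_{a>d}\Big(\frac{eJ^2}{ma}\Big)^a\le\sum_{a>d}\Big(\frac e{10}\Big)^a\le e^{-d}.$$

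For the targets, let $\Gamma(\xi)=\int f_1-\int f_0$. Its mean is $\mu_1-\mu_0\ge\gamma^2\sqrt\varepsilon/(2e)$. Its derivatives are
$$\partial_{b,S}\Gamma=\pm\gamma\sqrt{w_b(S)}\,\langle\psi_S,\cos g_b-\sin g_b\rangle .$$
Parseval's identity and (9) give $|\nabla\Gamma|^2\le4\gamma^2\vartheta\le\vartheta$. By Gaussian concentration, $\Gamma\ge\gamma^2\sqrt\varepsilon/(4e)$ except with probability $\exp(-c_1\varepsilon/\vartheta)$. Under priors 0 and 1 respectively,
$$F_{\phi_*}(q)=\frac12\mp\frac{\Gamma}{2(\int f_0+\int f_1)} .$$
The denominator is at most $4.4$, so for small $\varepsilon$ the deviation exceeds $\varepsilon$. ∎

#### A.4.3 Decoupling the copies

**Lemma 5 (A dephased copy and side information).** *Fix either prior, with average $\bar\rho$. For every measurable family of states $\tau_\xi$ on $n'\ge0$ qubits,*
$$\big\|\mathbb E[(\rho_\xi-\bar\rho)\otimes\tau_\xi]\big\|_1\le6\sqrt{(n'+1)\vartheta}.$$
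*Moreover, $\mathbb E|\operatorname{tr}\rho_\xi-1|\le6\sqrt\vartheta$.*

*Proof.* Let $T$ be a Hermitian contraction on the two systems. Put $H(\xi)=\operatorname{tr}_1[T(\rho_\xi\otimes I)]$, where $\operatorname{tr}_1$ traces out the register. It suffices to prove
$$\mathbb E\|H-\mathbb EH\|\le6\sqrt{(n'+1)\vartheta}. \tag{10}$$
The first claim then follows by trace-norm duality. The second is the case $n'=0$, $T=I$.

We use two standard inequalities, with $\xi'$ an independent copy of $\xi$. The Maurey–Pisier inequality [14, Theorem 2.2] states that a smooth Lipschitz map into a finite-dimensional normed space satisfies
$$\mathbb E\|H-\mathbb EH\|\le\frac\pi2\,\mathbb E\Big\|\sum_\alpha\xi'_\alpha\,\partial_\alpha H(\xi)\Big\| .$$
For fixed Hermitian matrices $A_\alpha$ of size $M$, [15, Theorem 4.1.1] gives
$$\mathbb E\Big\|\sum_\alpha\xi'_\alpha A_\alpha\Big\|\le\Big(2\log(2M)\,\Big\|\sum_\alpha A_\alpha^2\Big\|\Big)^{1/2}.$$
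Since $2\pi\sqrt{\log2}<6$, inequality (10) follows once we show that, for every $\xi$,
$$\sum_{b,S}(\partial_{b,S}H)^2\preceq8\vartheta I. \tag{11}$$

Let $\sigma=\sigma_1^{\otimes(n+1)}$ be the dephased uniform state, where $\sigma_1=(1-p)|+\rangle\langle+|+p|-\rangle\langle-|$. By (1), $\rho_\xi=q\sigma q$. Let $q'_b$ equal $\gamma(\cos g_b-\sin g_b)$ on the half of the grid carrying $f_b$, and zero on the other half. Then $\partial_{b,S}q=\sqrt{w_b(S)}\,q'_bZ_S$. The partial trace is cyclic in operators on the register, so
$$\partial_{b,S}H=\sqrt{w_b(S)}\,(Y_{b,S}+Y_{b,S}^\dagger),\qquad Y_{b,S}=\operatorname{tr}_1[T_bZ_S\sigma],\qquad T_b=qTq'_b .$$
The operator $T_b$ is a contraction and does not depend on $S$.

View register operators as Hilbert–Schmidt vectors $|A\rangle\!\rangle$, on which the register factor of $T_b$ acts by left multiplication. Then $\operatorname{tr}_1[T_bAC^\dagger]=\langle\!\langle C|T_b|A\rangle\!\rangle$. Two factorizations of $Z_S\sigma$ give
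$$Y_{b,S}=\langle\!\langle\sigma^{1/2}|\,T_b\,|Z_S\sigma^{1/2}\rangle\!\rangle=\langle\!\langle\sigma Z_S\sigma^{-1/2}|\,T_b\,|\sigma^{1/2}\rangle\!\rangle .$$

On one qubit, $\operatorname{tr}(\sigma_1Z)=0$ and $\operatorname{tr}(\sigma_1^{-1}Z\sigma_1^2Z)=\Lambda$. Hence each of the families
$$\{Z_S\sigma^{1/2}\}_S,\qquad\{\Lambda^{-|S|/2}\sigma Z_S\sigma^{-1/2}\}_S$$
is orthonormal. The rank-one projectors of either family therefore sum to at most the identity. Since $\sigma^{1/2}$ is a unit vector, the two expressions for $Y_{b,S}$ yield
$$\sum_SY_{b,S}Y_{b,S}^\dagger\preceq I,\qquad\sum_S\Lambda^{-|S|}Y_{b,S}^\dagger Y_{b,S}\preceq I .$$
Combining these with (9) and $(Y+Y^\dagger)^2\preceq2(YY^\dagger+Y^\dagger Y)$, and summing over $b$, proves (11). ∎

Apply Lemma 5 with $\tau_\xi=\tilde\rho_\xi^{\otimes(i-1)}$, and use $\|\tilde\rho_\xi-\rho_\xi\|_1=|\operatorname{tr}\rho_\xi-1|$. For $1\le i\le N$ this gives
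$$\big\|\mathbb E\tilde\rho_\xi^{\otimes i}-\bar\rho\otimes\mathbb E\tilde\rho_\xi^{\otimes(i-1)}\big\|_1\le12\sqrt{N(n+1)\vartheta}.$$
Replacing the copies one at a time, we obtain
$$\big\|\mathbb E\tilde\rho_\xi^{\otimes N}-\bar\rho^{\otimes N}\big\|_1\le12N^{3/2}\sqrt{(n+1)\vartheta}. \tag{12}$$

#### A.4.4 Choosing the degrees

Let $r=m/\ell$ and $L=\ell r^{1/5}\log^{2/5}r$. Take
$$d=\lceil L\rceil,\qquad J=\big\lfloor\sqrt{mL/10}\big\rfloor,\qquad k=\Big\lceil\frac L{400\log r}\Big\rceil .$$
As $r\to\infty$, uniformly in $\ell\ge1$, we have $k\le d=o(J)$ and
$$\frac{d^2}J=o(\ell),\qquad 3d\sqrt{\frac kJ}=\Big(\frac{3\cdot10^{1/4}}{20}+o(1)\Big)\ell,\qquad\frac{2J}m=o(r^{-1/3}).$$
The numerical constant is below $1/3$. Thus the triple is admissible once $r$ and $\ell$ exceed universal constants, and then
$$\vartheta\le r^{-k/3}\le e^{-L/1200}\le\varepsilon^2 .$$
For small $\varepsilon$, the exceptional probability in Lemma 4 is at most $1/24$.

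Suppose that a protocol succeeds with $N$ copies. Comparing its output with $1/2$ identifies either prior with error probability at most $3/8$. The two averaged $N$-copy states are therefore at least $1/2$ apart in trace norm. By (12) and Lemma 4,
$$\frac12\le24N^{3/2}\sqrt{(n+1)\vartheta}+Ne^{-d/2}.$$
One of the two terms is at least $1/4$. In either case
$$\log N\ge\frac L{3600}-\frac13\log(n+1)-4 .$$
For large $r_0$ the last constant is absorbed by the first term, which proves Proposition 2. ∎

### A.5 Proof of Theorem 1: Copy complexity under dephasing

On $\mathcal N_0$ we have $\kappa\ge3/4$, and $m=\Theta_p(n)$. Proposition 1 gives the upper bound.

For the lower bound, the readout stage can always add dephasing. The budget is therefore nondecreasing in $p$, and we may assume $p\le1/4$.

The inputs $1\pm3\varepsilon\psi_{\{1\}}$ have targets $3\varepsilon$ apart and fidelity $1-O(\varepsilon^2)$. Even without noise, distinguishing them needs $\Omega(\varepsilon^{-2})$ copies. Hence $\log K_p^*\ge\ell$ for small $\varepsilon$. This proves the lower bound when $n/\ell$ is at most a constant depending on $p$.

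When $n/\ell$ exceeds a sufficiently large such constant, Proposition 2 applies. Its main term then has the claimed order and is at least $2\log n$. ∎

### A.6 Proof of Theorem 2: A drifting source

**Upper bound.** Use Lemma 1 with $t=1$ and $\eta=\varepsilon/16$, so that $R=|v\rangle\langle v|$ and $\log B\le O((m\ell^2)^{1/3})$. Let $\kappa_i=\langle v,x_{q_i}\rangle$, and take $N=\lceil2B^2\eta^{-2}\log12\rceil$.

The outcomes are independent. By (2) and Hoeffding's inequality, with probability at least $2/3$ the statistics $\widehat y(\phi)$ and $\widehat y(1)$ are within $2\eta$ of
$$\frac1N\sum_i\kappa_i^2F_\phi(q_i)\qquad\text{and}\qquad\frac1N\sum_i\kappa_i^2\ge\frac9{16}.$$
Their ratio is then within $4\eta/(9/16-2\eta)\le\varepsilon$ of a convex combination of the targets.

**Lower bound.** As in Appendix A.5, we may assume that $p\le1/4$ and that $r=m/\ell$ is large. Use the construction of Appendix A.4 with
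$$k=\lceil\ell\rceil,\qquad d=\lceil c_2\ell r^{1/3}\rceil,\qquad J=\big\lfloor\sqrt{md/10}\big\rfloor .$$
As $r\to\infty$, we have $k,d=o(J)$ and $d^2/J=(\sqrt{10}\,c_2^{3/2}+o(1))\ell$. For a small universal $c_2$ and large $r$ and $\ell$, the triple is admissible and $\vartheta\le r^{-\ell/3}$. Then $c_1\varepsilon/\vartheta\ge c_1(r^{1/3}/e)^\ell\ge d$, so the exceptional probability in Lemma 4 is at most $e^{-d}$.

Draw a fresh $\xi$ for every copy, from the Gaussian law reweighted by the density $\operatorname{tr}\rho_\xi\le1.21$. The averaged $N$-copy states are now exactly $\bar\rho_0^{\otimes N}$ and $\bar\rho_1^{\otimes N}$.

Suppose that $N\le e^{d/2}/4$. All $N$ targets satisfy the separation in Lemma 4, except with probability $1.21Ne^{-d}\le1/24$. A successful protocol would again force the averaged states to be at least $1/2$ apart in trace norm. By Lemma 4 their distance is at most $Ne^{-d/2}\le1/4$. Hence $K_p^{\rm drift}>e^{d/2}/4$. ∎
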